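# Leader-Following Consensus of Unknown Euler-Lagrange Systems by Position Feedback: An Exact Growth Condition for Unbounded Leaders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Liu and Huang solved the leader-following consensus problem for uncertain Euler-Lagrange systems over jointly connected directed networks. They used velocity measurements, a linear parameterization, uniform bounds on the model, and a leader of bounded velocity. We solve the problem globally, over the same networks, by position feedback and for any linear leader. The inertia matrices must be uniformly positive definite, and each follower must know a function that bounds, up to an unknown factor, the growth of its dynamics with position. For unbounded leaders this knowledge is also necessary: one finite-dimensional, locally Lipschitz position feedback law can serve a family of growth classes if and only if a single function dominates the family. The adaptive gain may be unbounded in general, and we give conditions under which it is bounded.

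## I. Introduction

In the leader-following consensus problem, a group of agents must track a signal that only some of them receive. The problem is of particular interest for Euler-Lagrange (EL) systems, which describe manipulators and many other mechanical systems.

Cai and Huang treated uncertain EL systems over jointly connected switching networks, first with a distributed observer [1] and then with an adaptive distributed observer [2]. Liu and Huang [3] extended the second design to directed networks and to leaders of bounded velocity, such as ramps. Their theorem requires velocity measurements, a known regressor, and uniform bounds on the inertia, the Coriolis coefficients and the gravity. Later work added disturbance rejection [4], uncertain leaders [5] and robust adaptive laws [6]. For linear agents with undirected links among the followers, [7] admits exponentially unstable leaders whose growth rate is below a bound set by the network.

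Removing the velocity measurement is difficult because the Coriolis force is quadratic in the unmeasured variable; see the discussion in [8]. The adaptive design for one manipulator in [9] needs a bounded reference, a gain selected from bounds on the model, and a restricted initial filter state. The recent funnel design in [10] uses known inertia bounds. Distributed position feedback laws appear in [11], [12] and, for the leaderless problem, in [13]. To our knowledge, none of these results covers a leader of unbounded velocity together with followers whose dynamics are unknown and unbounded.

This paper improves the main theorem of [3] in two ways.

1. Theorem 1 reaches the same conclusion without velocity measurements, without a regressor, and without any restriction on the linear leader. The inertia must be bounded below. The inertia, Coriolis and gravity terms may grow with position at any rate that is known up to an unknown factor. Bounded disturbances and viscous friction are rejected exactly.
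2. Theorem 2 shows that, for an unbounded leader, a common growth rate is also necessary. This holds for all finite-dimensional, locally Lipschitz position feedback laws. It also holds for centralized state feedback laws of that regularity that are defined for all velocities.

We use the following notation. $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $(a)_+=\max\{a,0\}$. A function of time and of other variables is *regular* if it is measurable in time and, on each compact subset of its domain, bounded and Lipschitz in the other variables. Solutions are understood in the sense of Carathéodory, and differential relations hold almost everywhere. A switching signal $\sigma$ is piecewise constant and takes finitely many values, and its switching instants are at least $\tau_0>0$ apart. In proofs, $c$ denotes a positive constant that may change from line to line. It may depend on the system and on the solution, but not on time.

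## II. Problem Formulation and Assumptions

The followers are

$$M_i(q_i)\ddot q_i+C_i(q_i,\dot q_i)\dot q_i+G_i(q_i)=\tau_i+d_i(t,q_i,\dot q_i),\quad i=1,\dots,N,\tag{1}$$

with position $q_i\in\mathbb R^n$ and input $\tau_i\in\mathbb R^n$. The matrix $M_i$ is symmetric and continuously differentiable, $C_i$ and $G_i$ are locally Lipschitz, and the unknown force $d_i$ is regular. We always assume the following standard property.

***Property 1:*** $\dot M_i=C_i+C_i^T$, that is, $\dot M_i-2C_i$ is skew symmetric.

The next property is used only in part (b) of Theorem 1.

***Property 2:*** There are a known smooth matrix function $Y_i$ and an unknown constant vector $\Theta_i$ such that $M_i(q)x+C_i(q,\dot q)u+G_i(q)=Y_i(q,\dot q,x,u)\Theta_i$ for all $q,\dot q,x,u$.

The leader is

$$\dot v=Sv,\qquad q_0=Ev,\tag{2}$$

where $S\in\mathbb R^{m\times m}$ and $E\in\mathbb R^{n\times m}$ are arbitrary. Communication is described by a switching digraph $\bar{\mathcal G}_{\sigma(t)}$ on $\{0,1,\dots,N\}$, with weights $a_{ij}(t)$ and neighbor sets $\bar{\mathcal N}_i(t)$; see the Appendix. Node $0$ is the leader. As in [3], all followers know $E$, but only the current out-neighbors of node $0$ receive $S$ and $v$.

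***Problem Description:*** Find a finite-dimensional, regular, distributed position feedback law

$$\tau_i=f_i(q_i,\varphi_i),\qquad \dot\varphi_i=g_i\big(t,q_i,\varphi_i,\varphi_j,\ j\in\bar{\mathcal N}_i(t)\big),\tag{3}$$

where $\varphi_0$ denotes the leader's data, together with an initial controller state. For all $v(0)$, $q_i(0)$ and $\dot q_i(0)$, the closed-loop solution must exist on $[0,\infty)$ and satisfy

$$\lim_{t\to\infty}(q_i-q_0)=0,\qquad \lim_{t\to\infty}(\dot q_i-\dot q_0)=0,\qquad i=1,\dots,N.\tag{4}$$

A *growth function* is a nondecreasing, locally Lipschitz function $b:[0,\infty)\to[1,\infty)$. The *growth class* $\mathcal F(b)$ consists of the systems (1) with Property 1 for which some constant $c_0>0$ satisfies, for all $t,q,\dot q$,

$$\begin{gathered}c_0^{-1}I_n\le M(q)\le c_0\,b(\|q\|)I_n,\qquad \|C(q,\dot q)\|\le c_0\,b(\|q\|)\|\dot q\|,\\ \|G(q)\|\le c_0\,b(\|q\|),\qquad \|d(t,q,\dot q)\|\le c_0\,b(\|q\|)(1+\|\dot q\|).\end{gathered}\tag{5}$$

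**Assumption 1.** Follower $i$ belongs to $\mathcal F(b_i)$ for a known growth function $b_i$. The constant $c_0$ is unknown.

**Assumption 2.** There are switching instants $T_0<T_1<\cdots$ and a constant $\bar T$, with $T_{l+1}-T_l\le\bar T$, such that node $0$ reaches every node in the union of the digraphs active on each interval $[T_l,T_{l+1})$.

**Remark 1.** Assumption 2 is the joint connectivity condition of [3]. The model bounds in [3, Assumption 3] are the case $b_i\equiv1$, $d_i=0$ of Assumption 1. The two assumptions of [3] on the leader are dropped.

**Remark 2.** A known regressor supplies a growth function. Suppose that Property 2 holds and that $C_i$ is linear in the velocity, as it is in the Christoffel form. Then the upper bounds on $M_i,C_i,G_i$ in (5) hold whenever $b_i(R)\ge\|Y_i(q,\dot q,x,u)\|$ for all $\|q\|\le R$ and $\|\dot q\|,\|x\|,\|u\|\le1$.

## III. Main Results

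We first give each follower a three times differentiable estimate of $q_0$. Put $w_0=1$, $S_0=S$, $\eta_0=v$ and $\lambda_i=1+\|S_i\|$. Follower $i$ runs the observer

$$\begin{aligned}\dot w_i&=-\lambda_iw_i+\sum_{j=0}^Na_{ij}(t)(w_j-w_i),\qquad w_i(0)>0,\\ \dot S_i&=\sum_{j=0}^Na_{ij}(t)\frac{w_j}{w_i}(S_j-S_i),\\ \dot\eta_i&=S_i\eta_i+\sum_{j=0}^Na_{ij}(t)\frac{w_j}{w_i}(\eta_j-\eta_i),\end{aligned}\tag{6}$$

and the filter

$$r_i^{(3)}+3\ddot r_i+3\dot r_i+r_i=E(S_i+I_m)^3\eta_i.\tag{7}$$

**Lemma 1.** Under Assumption 2, every solution of (6), (7) exists on $[0,\infty)$. Each $r_i$ is of class $C^3$, and $r_i^{(l)}-q_0^{(l)}\to0$ for $l=0,1,2,3$.

*Proof:* We use the following consequence of the convexity of the norm. If $x_0=0$ and $\omega_{ij}\ge0$, then a term $\sum_j\omega_{ij}(x_j-x_i)$ in $\dot x_i$ contributes nonpositively to the right derivative of $\|x_i\|$ at every index where $\|x_i\|$ is maximal.

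Consider the maximal interval on which the solution exists with all $w_i>0$. On it, $\max_i\|S_i-S\|$ is nonincreasing and the $w_i$ are bounded above. Hence there is a constant $D$ with $\lambda_i+\sum_ja_{ij}\le D$, and

$$\dot w_i\ge-Dw_i+\sum_ja_{ij}w_j.\tag{8}$$

Thus $w_i(t)\ge w_i(0)\mathrm e^{-Dt}$. The equations for $\eta_i$ and $r_i$ are linear in these variables, so the solution is global.

Next we bound $w_i$ below uniformly in time. Let $\underline a$ be the smallest positive weight, and put $\kappa=\mathrm e^{-D\bar T}\min\{1,\underline a\tau_0\}$. Suppose that $w_j(T_l)\ge\delta$ on a set $\mathcal A$ of nodes containing $0$. Every function $\mathrm e^{D(t-T_l)}w_j(t)$ is nondecreasing, so $w_j(T_{l+1})\ge\kappa\delta$ on $\mathcal A$. If $\mathcal A$ omits a node, then some edge from $\mathcal A$ to a node $i\notin\mathcal A$ is active for a time at least $\tau_0$ in $[T_l,T_{l+1})$. By (8), $w_i(T_{l+1})\ge\kappa\delta$ as well. Starting from $\mathcal A=\{0\}$, we obtain $w_i(T_{l+N})\ge\kappa^N$ for all $i$ and $l$. Therefore $\inf_{t\ge0}w_i(t)>0$.

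The weighted errors $X_i=w_i(S_i-S)$ and $x_i=w_i(\eta_i-v)$ satisfy $X_0=0$, $x_0=0$ and

$$\begin{aligned}\dot X_i&=-\lambda_iX_i+\sum_ja_{ij}(X_j-X_i),\\ \dot x_i&=(S_i-\lambda_iI_m)x_i+X_iv+\sum_ja_{ij}(x_j-x_i).\end{aligned}$$

Put $\bar X=\max_i\|X_i\|$ and $\bar x=\max_i\|x_i\|$. Then

$$\dot{\bar X}\le-\big(\min_i\lambda_i\big)\bar X,\qquad \dot{\bar x}\le-\bar x+\bar X\|v\|.$$

Since $\lambda_i\ge1$, we first obtain $\|S_i-S\|\le c\,\mathrm e^{-t}$. Hence $\lambda_i\ge1+\|S\|-c\,\mathrm e^{-t}$, which improves the estimate to $\bar X\le c\,\mathrm e^{-(1+\|S\|)t}$. As $\|v\|\le c\,\mathrm e^{\|S\|t}$, it follows that $\|S_i-S\|\,\|v\|\to0$ and $\eta_i-v\to0$.

Finally,

$$\Big(\frac{d}{dt}+1\Big)^3(r_i-q_0)=E(S_i+I_m)^3(\eta_i-v)+E\big[(S_i+I_m)^3-(S+I_m)^3\big]v.$$

This is a stable linear equation with a continuous input that tends to zero, and the lemma follows. $\square$

**Remark 3.** System (6) is the observer of [2], [3] with weighted couplings. The weights follow the idea of push-sum averaging [14], and favoring recent information is also the principle of [15]. The observer is only an auxiliary tool here, since the rest of the paper uses nothing but the conclusion of Lemma 1. If $S$ has no eigenvalue with positive real part, [3, Lemma 1] and the last display show that the observer of [3] can be used instead. A third-order reference model was used with position feedback in [13].

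We also need an elementary form of the Landau-Kolmogorov inequality.

**Lemma 2.** Let $x:\mathcal I\to\mathbb R^n$ have an absolutely continuous derivative on a closed interval $\mathcal I$ of length one. For every positive integer $\nu$,

$$\int_{\mathcal I}\|\dot x\|\le\sqrt n\Big(9\nu\int_{\mathcal I}\|x\|+\frac1\nu\int_{\mathcal I}\|\ddot x\|\Big).$$

*Proof:* Let $f$ be a component of $x$, and let $\mathcal I'$ be a subinterval of length $1/\nu$. There are points in the first and last thirds of $\mathcal I'$ at which the values of $|f|$ sum to at most $3\nu\int_{\mathcal I'}|f|$. By the mean value theorem, $|\dot f|\le9\nu^2\int_{\mathcal I'}|f|$ at some point. Hence $|\dot f|\le9\nu^2\int_{\mathcal I'}|f|+\int_{\mathcal I'}|\ddot f|$ throughout $\mathcal I'$. Integrate, and sum over $\nu$ subintervals and over the components. $\square$

We now construct the local controller. Fix any $\gamma>0$ and any smooth matrix function $Y_i$ on $\mathbb R^{4n}$ with $n$ rows. The intended choices are the regressor, if one is known, and $Y_i=0$ otherwise. The controller has vector states $z_i,\vartheta_i$ and a scalar state $k_i$. Define

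$$\begin{aligned}e_i&=q_i-r_i,\qquad y_i=z_i-k_ie_i,\\ Y_{ri}&=Y_i(r_i,\dot r_i,\ddot r_i,\dot r_i),\qquad \hat\Theta_i=\vartheta_i-Y_{ri}^Te_i,\\ \rho_i&=b_i(\|q_i\|)\big(1+\|e_i\|^2+\|y_i\|^2+\|\dot r_i\|^2+\|\ddot r_i\|\big)+(1+\|Y_{ri}\|)\|\hat\Theta_i\|,\\ h_i&=(\gamma\rho_i^3-k_i)_+ .\end{aligned}\tag{9}$$

The control law is

$$\begin{aligned}\tau_i&=Y_{ri}\hat\Theta_i+k_iy_i-e_i,\\ \dot k_i&=\|e_i\|^2+\|y_i\|^2+(1+k_i^2)h_i,\\ \dot z_i&=e_i-y_i-k_i(e_i+y_i)+\dot k_ie_i,\\ \dot\vartheta_i&=\dot Y_{ri}^Te_i-Y_{ri}^T(e_i+y_i).\end{aligned}\tag{10}$$

In the third line, $\dot k_i$ stands for the right side of the second. The derivative $\dot Y_{ri}$ is computed by the chain rule from (7). Thus (6), (7), (9), (10) is a law of the form (3), and only $(w_i,S_i,\eta_i)$ is transmitted.

**Theorem 1.** Under Assumptions 1 and 2, for any leader (2), the law (6), (7), (9), (10) solves the problem from every initial state with $w_1(0),\dots,w_N(0)>0$.

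Suppose in addition that one of the following holds for follower $i$:

- $q_0$ is bounded;
- $\dot q_0$ and $b_i$ are bounded, and $Y_i$ and its first derivatives are bounded on $\mathbb R^n\times K$ for every compact $K\subset\mathbb R^{3n}$.

Then:

(a) If $Y_i=0$, the torque $\tau_i$ is bounded.

(b) If $d_i=0$ and Property 2 holds with $Y_i$, then $k_i,z_i,\vartheta_i,\tau_i$ are bounded and $\ddot q_i-\ddot q_0\to0$.

*Proof:* Equations (6), (7) do not depend on the followers' motion. We therefore fix one follower, drop its index, and treat $r$ as a given $C^3$ function on $[0,\infty)$. By Lemma 1, the first assertion follows once we prove global existence and $e,\dot e\to0$. Let $[0,t_f)$ be the maximal interval of existence.

*Step 1: error equations.* Put $s=\dot e+e+y$ and $u=\dot r-e-y$, so that $\dot q=s+u$. From (9) and (10),

$$\dot e=s-e-y,\qquad \dot y=e-y-ks,\qquad \dot{\hat\Theta}=-Y_r^Ts.\tag{11}$$

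Hence $\dot s=\ddot e+s-2y-ks$. Write $M=M(q)$ and $C=C(q,\dot q)$. Substitution into (1) gives

$$M\dot s+Cs=-kMs+ky-e+F,\tag{12}$$

where

$$F=Y_r\hat\Theta+d-M(\ddot r+2y-s)-Cu-G.$$

By (9), $\rho\ge1$ and $b(\|q\|)(1+\|u\|^2)\le3\rho$. Together with (5) and $\|\dot q\|\le\|s\|+\|u\|$, this yields

$$\|F\|\le c\rho(1+\|s\|).\tag{13}$$

Let

$$W=\tfrac12\big(s^TMs+\|e\|^2+\|y\|^2\big).$$

The lower bound on $M$ gives $\|s\|^2\le cW$, so it suffices to prove $t_f=\infty$ and $W\to0$. Property 1, (11) and (12) give

$$\dot W=-ks^TMs-\|e\|^2-\|y\|^2+s^TF.\tag{14}$$

The gain $k$ is nondecreasing, and $h\le\frac{d}{dt}\arctan k$. Therefore

$$\int_0^{t_f}h\,dt\le\pi.\tag{15}$$

We also note that $W$ cannot be bounded if $t_f<\infty$. Otherwise $e,y,s,q,\dot q$ are bounded, and by (11) so are $\hat\Theta$ and $\rho$. Since $h\ne0$ only when $k(0)\le k<\gamma\rho^3$, the derivative $\dot k$ is bounded. Then $k$, $z$ and $\vartheta$ are bounded as well, which contradicts maximality.

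*Step 2: the case of unbounded $k$.* Let $\varepsilon>0$. By (13), (14) and Young's inequality, there is a constant $c_\varepsilon$ such that

$$\dot W\le-2W+\varepsilon+(c_\varepsilon\rho^2-k)s^TMs.$$

Choose $t_\varepsilon<t_f$ with $k(t_\varepsilon)\ge c_\varepsilon^3/\gamma^2$. For $t\ge t_\varepsilon$ we have $c_\varepsilon\rho^2-k\le h$. Indeed, if $\gamma\rho\ge c_\varepsilon$, then $c_\varepsilon\rho^2\le\gamma\rho^3$. Otherwise $c_\varepsilon\rho^2\le c_\varepsilon^3/\gamma^2\le k$.

Thus $\dot W\le(2h-2)W+\varepsilon$ on $[t_\varepsilon,t_f)$, and (15) gives

$$W(t)\le\mathrm e^{2\pi}\big(\mathrm e^{-2(t-t_\varepsilon)}W(t_\varepsilon)+\varepsilon/2\big).$$

Hence $W$ is bounded and $t_f=\infty$. Since $\varepsilon$ is arbitrary, $W\to0$.

*Step 3: the case of bounded $k$.* Here the gain may never become large enough to make $W$ decrease, so we recover the velocity from the position.

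We have $\rho\le\rho^3\le(k+h)/\gamma\le c(1+h)$. By (13) and (14),

$$|\dot W|\le c\rho(1+W)\le c(1+h)(1+W).\tag{16}$$

By (15), $W$ is bounded on bounded time intervals, so $t_f=\infty$. For $t\ge0$, let $\mathcal I=[t,t+1]$ and

$$\Gamma(t)=\max_{\mathcal I}\sqrt{1+W},\qquad \delta(t)=\int_{\mathcal I}(\|e\|+\|y\|),\qquad J(t)=\int_{\mathcal I}(\|s\|+\|e\|+\|y\|).$$

From (15) and (16), with constants independent of $t$,

$$\int_{\mathcal I}\rho\le c,\qquad \Gamma^2\le c\big(1+\min_{\mathcal I}W\big).\tag{17}$$

Since $k$ is bounded, (10) shows that $e$ and $y$ are square integrable. Hence $\delta(t)\to0$.

Boundedness of $k$ also gives $\|\tau\|\le c\rho$, and (5) gives

$$\|d\|+\|C\dot q\|+\|G\|\le c\,b(\|q\|)(1+\|\dot q\|^2)\le c\rho(1+W).$$

It follows from (1) and $\|\ddot r\|\le\rho$ that $\|\ddot e\|\le c\rho(1+W)$. Thus $\int_{\mathcal I}\|\ddot e\|\le c\Gamma^2$. Lemma 2, applied to $e$, yields

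$$J\le c\big(\nu\delta+\Gamma^2/\nu\big)\qquad\text{for all integers }\nu\ge1.$$

For $L\ge1$, take $\nu=\lceil L\Gamma\rceil$. Then $J/\Gamma\le c(2L\delta+1/L)$, with $c$ independent of $L$. Letting first $t\to\infty$ and then $L\to\infty$, we obtain

$$J(t)/\Gamma(t)\to0.\tag{18}$$

By (5), $W\le c\rho(\|s\|+\|e\|+\|y\|)^2$. The Cauchy-Schwarz inequality and (17) therefore give

$$\int_{\mathcal I}W^{1/4}\le c\Big(\int_{\mathcal I}\rho^{1/2}\Big)^{1/2}J^{1/2}\le cJ^{1/2}.\tag{19}$$

In particular $\min_{\mathcal I}W\le cJ^2$, so $\Gamma^2\le c(1+J^2)$. In view of (18), $\Gamma$ is bounded and $J\to0$.

Now (15) and (16) show that $W$ is uniformly continuous, while (19) shows that $\int_t^{t+1}W^{1/4}\to0$. Hence $W\to0$. This proves the first assertion.

*Step 4: bounds used in (a) and (b).* The entries of $q_0$ are exponential polynomials, and an exponential polynomial that is bounded on $[0,\infty)$ has bounded derivatives. Under either additional hypothesis, Lemma 1 therefore shows that $\dot r,\ddot r,r^{(3)}$ are bounded. Since $W\to0$, the signals $\dot q$, $b(\|q\|)$, $M$, $C$, $\dot M$, $Y_r$ and $\dot Y_r$ are bounded too.

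*Step 5: proof of (a).* Here $\hat\Theta$ is constant, so $\rho$, $F$ and $\dot k$ are bounded. As $\tau=ky-e$, only the case $k\to\infty$ needs proof. Let

$$U=\tfrac12\big(s^TMs+\|y\|^2\big)-\varepsilon y^TMs.$$

By (11) and (12),

$$\dot U\le-k\big[(1-\varepsilon)s^TMs-\varepsilon y^TMs+\varepsilon\|y\|^2\big]+c(\|s\|+\|y\|).$$

For a small fixed $\varepsilon>0$, both $U$ and the bracket lie between positive multiples of $\|s\|^2+\|y\|^2$. Hence $\dot U\le-c_1kU+c_2\sqrt U$ for large $t$, with constants $c_1,c_2>0$. The function $Z=k^2U$ then satisfies

$$\dot Z\le k\big[-(c_1-2\dot k/k^2)Z+c_2\sqrt Z\,\big].$$

Since $\dot k/k^2\to0$, $Z$ is bounded. So are $ky$ and $\tau$.

*Step 6: proof of (b).* Put $\tilde\Theta=\hat\Theta-\Theta$. By Property 2, $F=Y_r\tilde\Theta+\Delta$, where

$$\Delta=\big[Y(r,\dot r,\ddot r,\dot r)-Y(q,\dot q,\ddot r+2y-s,u)\big]\Theta.$$

The two arguments of $Y$ differ by $(e,\ s-e-y,\ 2y-s,\ -e-y)$. They stay in a convex set on which the first derivatives of $Y$ are bounded. Thus $\|\Delta\|\le c(\|s\|+\|e\|+\|y\|)$. For $V=W+\frac12\|\tilde\Theta\|^2$, (11) and (14) give

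$$\dot V\le-(k-c)s^TMs-\tfrac12\big(\|e\|^2+\|y\|^2\big).$$

Suppose that $k\to\infty$. Then $V$ is bounded, and $e,y$ are square integrable. It follows that $\rho$ is bounded, so $h=0$ for large $t$. But then $\dot k$ is integrable, a contradiction. Hence $k$ is bounded.

By (9) and (17), the integrals of $\|\hat\Theta\|$ over unit intervals are uniformly bounded. By (11), $\dot{\hat\Theta}$ is bounded. Therefore $\hat\Theta$ is bounded, and so are $z$, $\vartheta$ and $\tau$.

Finally, let $\zeta=M^{-1}Y_r\tilde\Theta$, which has a bounded derivative. By (12), $\dot s-\zeta\to0$. Since $s\to0$, we have $\int_t^{t+\ell}\zeta\to0$ for each $\ell>0$, and hence $\limsup\|\zeta\|\le c\ell$. Thus $\zeta\to0$ and $\dot s\to0$. Consequently $\ddot e=\dot s-s+2y+ks\to0$, and Lemma 1 gives $\ddot q-\ddot q_0\to0$. $\square$

**Remark 4.** The filter for $y$, and the integration by parts that implements $\dot{\hat\Theta}=-Y_r^Ts$, are adapted from [9]. Adapting a gain by the squared error is classical [16]. Output-dependent dynamic gains were used in [17], [18] for systems with linear growth in the unmeasured states. The additions here are the term $(1+k^2)h$, which gives (15) before any signal is known to be bounded, and Step 3, which accommodates quadratic growth in the velocity.

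**Remark 5.** Under the hypotheses of [3], part (a) with $b_i\equiv1$ gives consensus with bounded torque, using neither velocities nor a regressor. Outside case (b), $k_i$ may tend to infinity. We make no claim about measurement noise.

We next ask whether the growth function in Assumption 1 is needed. This is a question about the limits of feedback in the spirit of [19]. Call a set $\mathcal B$ of growth functions *dominated* if there is a growth function $b^*$ such that $\sup_{R\ge0}b(R)/b^*(R)<\infty$ for each $b\in\mathcal B$. Write $\mathcal F(\mathcal B)=\bigcup_{b\in\mathcal B}\mathcal F(b)$.

For the converse we admit the much larger class of laws

$$\tau=f(t,\varphi,q,\dot q),\qquad \dot\varphi=g(t,\varphi,q,\dot q).\tag{20}$$

Here $q$ and $\tau$ collect all positions and inputs, and $\varphi$ is finite-dimensional. The maps $f,g$ are regular on $\Omega\times\mathbb R^{nN}$, where $\Omega$ is a relatively open set of triples $(t,\varphi,q)$ with $t\ge0$. Such a law may be centralized, may use velocities, and may know the leader's entire trajectory.

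**Theorem 2.** Let Assumption 2 hold, and suppose that (2) has an unbounded output for some $v(0)$. For a nonempty set $\mathcal B$ of growth functions, the following are equivalent.

(i) $\mathcal B$ is dominated.

(ii) One law (3), with one initial controller state, solves the problem for all choices of followers from $\mathcal F(\mathcal B)$.

(iii) For some unbounded output $q_0$, there are one law (20) and one closed-loop initial state with the following property. The solution is global and satisfies (4) for all followers in $\mathcal F(\mathcal B)$ of the form $\ddot q_i+\nabla P_i(q_i)=\tau_i$ with $P_i$ smooth.

*Proof:* If (i) holds, then $\mathcal F(\mathcal B)\subset\mathcal F(b^*)$, and Theorem 1 gives (ii). Once $v(0)$ is fixed, a law (3) has the form (20), so (ii) implies (iii).

Assume (iii). Set $P_2=\dots=P_N=0$, and let $X^P$ be the closed-loop solution with $P_1=P$. If $P$ is smooth with compact support, all followers lie in every growth class. Then $X^P$ is global and its component $q_1$ is unbounded. For such a $P$ and a positive integer $j$, call $(P,j)$ *admissible* if $q_1(0)$ and the support of $P$ lie in the open ball of radius $j$ about the origin.

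*Step 1: one velocity error.* We claim that for each admissible $(P,j)$ there are a smooth function $\psi$, with compact support in $\{j<\|x\|<j+1\}$, and a time $t^*$ such that, along $X^{P+\psi}$,

$$\|q_1\|<j+1\ \text{ on }[0,t^*],\qquad \|q_1(t^*)\|>j,\qquad \|\dot q_1(t^*)-\dot q_0(t^*)\|\ge\tfrac12.\tag{21}$$

Apply Sard's theorem to the $C^1$ function $\|q_1(t)\|^2$ along $X^P$. It gives $a\in(j,j+1)$ such that, at the first time $t'$ with $\|q_1\|=a$, the radial speed $\mu=\frac{d}{dt}\|q_1\|$ is positive. Put $p=\dot q_1(t')$. Let $\chi$ be smooth, supported in $[0,2]$ and nondecreasing on $[0,1]$, with $\chi(1)=1$. Define

$$\psi(x)=-A\,\chi\big((\|x\|-a)/\delta\big),\qquad A=\tfrac12(\|p\|+2)^2+2,$$

where $0<2\delta<j+1-a$. By uniqueness, $X^{P+\psi}=X^P$ on $[0,t']$.

The function $\psi$ affects only the derivative of $\dot q_1$. Moreover, $f$ and $g$ are bounded when $(t,\varphi,q)$ is near its value at $t'$ and $\dot q$ lies in a bounded set. Hence there are $\theta,L>0$, independent of $\delta$, such that on $[t',t'+\theta]$, for as long as $\|\dot q_1-p\|\le2$,

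$$j<\|q_1\|<j+1,\qquad \|\tau_1\|\le L,\qquad \|\dot q_0-\dot q_0(t')\|\le1.$$

Decrease $\theta$ so that $L\theta\le\mu/2$ and $L(\|p\|+2)\theta\le1$. Then choose $\delta\le\mu\theta/2$.

Suppose that $\|\dot q_1-p\|<2$ on all of $[t',t'+\theta]$. On this interval $\nabla P(q_1)=0$. While $\|q_1\|\le a+\delta$, the force $-\nabla\psi$ is zero or points outward, so

$$\frac{d^2}{dt^2}\|q_1\|\ge\frac{q_1^T\ddot q_1}{\|q_1\|}\ge-L.$$

The radial speed therefore stays at least $\mu/2$ until $\|q_1\|$ reaches $a+\delta$, which happens by time $t'+\theta$. The energy $\frac12\|\dot q_1\|^2+\psi(q_1)$ has derivative $\dot q_1^T\tau_1$, so it has changed by at most $1$. At that moment $\frac12\|\dot q_1\|^2\ge A-1>\frac12(\|p\|+2)^2$, a contradiction.

Thus there is a first time $t''\in(t',t'+\theta]$ with $\|\dot q_1-p\|=2$. The values of $\dot q_1-\dot q_0$ at $t'$ and $t''$ differ by at least $1$ in norm. One of these two times satisfies (21).

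*Step 2: the dominating function.* For each admissible pair, fix one function $\psi_{P,j}$ from Step 1. The potentials obtained from $0$ by finitely many operations $P\mapsto P+\psi_{P,j}$ form a countable set $\{Q_1,Q_2,\dots\}$. Choose a growth function $b^*$ such that

$$b^*(j-1)\ge\max_x\|\nabla\psi_{Q_l,j}(x)\|\quad\text{whenever }l\le j\text{ and }(Q_l,j)\text{ is admissible}.\tag{22}$$

This is possible because each $j$ imposes finitely many conditions.

Suppose that $b/b^*$ is unbounded for some $b\in\mathcal B$. Then $b(R)\ge b^*(R)$ for arbitrarily large $R$. By monotonicity, the set $\mathcal J$ of positive integers $j$ with $b(j)\ge b^*(j-1)$ is infinite.

Start with $P^0=0$. Given $P^\nu=Q_l$, choose $j_\nu\in\mathcal J$, larger than $l$ and than all earlier choices, such that $(P^\nu,j_\nu)$ is admissible. Put $P^{\nu+1}=P^\nu+\psi_{P^\nu,j_\nu}$, and let $t^*_\nu$ be the corresponding time in (21).

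The added terms are supported in disjoint shells that go to infinity. Hence $P=\lim_\nu P^\nu$ is smooth, and (22) gives $\|\nabla P(x)\|\le b(\|x\|)$. The resulting follower lies in $\mathcal F(b)$, so $X^P$ is global and satisfies (4).

On the other hand, $P=P^{\nu+1}$ on $\{\|x\|<j_\nu+1\}$. By (21) and uniqueness, $X^P=X^{P^{\nu+1}}$ on $[0,t_\nu^*]$. Since $\|q_1(t_\nu^*)\|>j_\nu\to\infty$, we have $t_\nu^*\to\infty$. The velocity error is at least $1/2$ at each of these times, which contradicts (4). Thus $b^*$ dominates $\mathcal B$. $\square$

**Remark 6.** Step 2 uses the diagonal argument of du Bois-Reymond [20], which also shows that every countable set of growth functions is dominated. For instance, $b^*(R)=\mathrm e^R$ serves all polynomial growth rates of unknown degree. The set of all growth functions is not dominated, so no law (20) serves all of them with an unbounded leader.

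**Remark 7.** The class (20) allows barriers in the position and in the controller state. It excludes barriers in the measured velocity, such as those of state feedback funnel controllers. Theorem 2 makes no assertion about such laws or about bounded leaders.

## IV. An Example

Consider four arms in a vertical plane, each with a revolute joint and a prismatic joint. With $q_i=(\theta_i,\ell_i)^T$,

$$M_i=\begin{pmatrix}\alpha_i+\beta_i\ell_i^2&0\\0&\beta_i\end{pmatrix},\quad C_i=\beta_i\ell_i\begin{pmatrix}\dot\ell_i&\dot\theta_i\\-\dot\theta_i&0\end{pmatrix},\quad G_i=\beta_ig\begin{pmatrix}\ell_i\cos\theta_i\\ \sin\theta_i\end{pmatrix}.$$

The constants $\alpha_i,\beta_i>0$ are unknown, and $g$ is the gravitational acceleration. Let $d_i$ be the sum of an unknown viscous friction and a bounded measurable disturbance. Property 1 holds, and Assumption 1 holds with $b_i(R)=1+R^2$.

Let $q_0(t)=(t^2,\ 1+t)^T$, which is generated by

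$$S=\begin{pmatrix}0&1&0\\0&0&1\\0&0&0\end{pmatrix},\qquad E=\begin{pmatrix}2&0&0\\0&1&1\end{pmatrix},\qquad v(0)=\begin{pmatrix}0\\0\\1\end{pmatrix}.$$

Let the network cycle periodically through four digraphs, the $l$th of which has the single edge $(l-1,l)$. Then Assumption 2 holds.

The theorem of [3] does not apply, even with measured velocities and $d_i=0$, because $\dot q_0$, $M_i$ and $G_i$ are unbounded. Theorem 1, with $Y_i=0$ and any $\gamma>0$, gives (4) from every initial position and velocity.

The two-link manipulators and the ramp-plus-sinusoid leader in the example of [3] fall under Theorem 1(b) with $b_i\equiv1$, since their regressor is smooth and periodic in the joint angles. For that example, position feedback gives consensus of positions, velocities and accelerations, with bounded gains and torques.

## V. Conclusion

Over jointly connected directed networks, EL systems with uniformly positive definite inertia can follow any linear leader by position feedback, provided that each follower knows a growth function for its dynamics up to a constant factor. For unbounded leaders, a common growth function is also necessary within the class of laws (20). Within that class, velocity measurements and centralization do not enlarge the families of growth classes that one controller can handle.

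## Appendix

A digraph on $\{0,\dots,N\}$ is specified by a set of ordered pairs $(j,i)$, $j\ne i$, called edges. The edge $(j,i)$ means that node $i$ receives data from node $j$. In that case $j$ is a neighbor of $i$, and $i$ is an out-neighbor of $j$. The weight $a_{ij}$ is positive if $(j,i)$ is an edge and zero otherwise. Node $j$ reaches node $i$ if a chain of edges leads from $j$ to $i$. The union of digraphs on the same nodes is formed by taking the union of their edge sets. A switching digraph selects, at each time $t$, the member of a finite list of weighted digraphs indexed by $\sigma(t)$.
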